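# On a short proof of the separation theorem for maximally violated mod-*k* cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprara, Fischetti and Letchford showed how to decide whether a point satisfying an $m\times n$ integer system $Ax\le b$ maximally violates a mod-$k$ cut, and how to find such a cut, in $O(mn\min\{m,n\})$ arithmetic operations for any given $k$. For the symmetric and asymmetric TSP they obtained the bound $O(|V|^2|E^*|)$, where $(V,E^*)$ is the support graph of a point satisfying the degree, subtour elimination and nonnegativity constraints. Their TSP proof depends on the cactus of minimum cuts, on an algorithm for building it, and on its necklaces. We give a short self-contained proof of the same bounds which uses no cactus, no laminar family and no flow computation. A tie-breaking rule makes the Stoer–Wagner algorithm list all minimum cuts. It then suffices to keep, for each support edge not incident with a fixed root, the smallest tight set that contains the edge and avoids the root. There are at most $|V|-2$ such sets. No factorization of $k$ is needed.

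**Key words.** integer programming – separation – traveling salesman problem – minimum cuts

## 1. Introduction

A family of valid inequalities is of use in a cutting-plane algorithm to the extent that its violated members can be found. For Chvátal–Gomory cuts this is hard even when all multipliers are $0$ or $1/2$ [4]. Applegate, Bixby, Chvátal and Cook [1] and Fleischer and Tardos [10], working on comb inequalities for the *Traveling Salesman Problem* (TSP), therefore looked only for inequalities with the largest possible violation.

Caprara, Fischetti and Letchford [5] carried this idea over to mod-$k$ cuts. Their main result has two parts. For an explicit $m\times n$ system, a maximally violated mod-$k$ cut can be found in $O(mn\min\{m,n\})$ time, given the prime factors of $k$ [5, Theorem 1]. For the subtour formulations of the symmetric and asymmetric TSP, which have exponentially many constraints, $O(|V|^2|E^*|)$ time suffices [5, Theorems 5 and 8]. In both cases the point to be separated must satisfy all constraints of the formulation.

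The first part is linear algebra. The difficulty lies in the second, where one has to find $O(|V|)$ tight subtour constraints that can stand in for all the others. The proof in [5] invokes the cactus theorem of Dinitz, Karzanov and Lomonosov [8], a flow-based construction of the cactus (see [9]), and the arrangement of the tight sets in necklaces [1, 10]. It then rewrites each tight constraint in terms of beads and dominoes. The rewriting can be replaced by the standard uncrossing argument, which gives a laminar generating family [7, 13], but this family must still be computed. Later cactus algorithms [17, 22, 23] could serve for that purpose, and each is a substantial piece of work.

In this paper we prove both parts from first principles. The TSP part rests on two observations.

- If ties in a maximum adjacency ordering are broken in favour of the most recently reached node, then every minimum cut separating the last two nodes has a side which is an interval of the ordering.
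- After a root is fixed, the smallest tight sets containing the individual support edges generate, together with the degree equations, all tight constraints on the support. They divide the edges not incident with the root into classes of positive *integer* weight, so there are few of them.

Maximum adjacency orderings are due to Nagamochi and Ibaraki [16], and our chain of inequalities (3) is the one in the proof of Stoer and Wagner [20]. The closest work on the first observation obtains all minimum cuts between the last two nodes from a flow or an auxiliary digraph built on the ordering; see Arikati and Mehlhorn [2], Nagamochi, Nakamura and Ishii [17], Chekuri and Xu [6], and Xu [24], who also exploits the case of equality. We are not aware of an earlier use of the tie-breaking rule, which makes these constructions unnecessary here. As to the second observation, describing a set family by the smallest member containing each element goes back to Birkhoff [3], and has been applied to minimum cuts in [11, 14, 18]. Counting by integrality is familiar from iterative rounding [15]. Our treatment of the first part is the usual gcd elimination modulo $k$ [12, 21], for which no novelty is claimed. None of the cited results is needed in the proofs.

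Section 2 deals with general systems and Section 3 with minimum cuts. Section 4 proves the bounds for the symmetric and asymmetric TSP, and Section 5 contains some closing remarks.

## 2. Maximally violated mod-*k* cuts for general systems

Let $A$ be an $m\times n$ integer matrix, $b$ an integer vector, and $k\ge2$ an integer. A *mod-$k$ cut* is an inequality
$$\tfrac1k\,\mu^TAx\le\lfloor\mu^Tb/k\rfloor,\qquad\text{where }\mu\in\{0,\dots,k-1\}^m\text{ and }\mu^TA\equiv0\pmod k.$$
An equation is regarded as a pair of opposite inequalities. If $Ax^*\le b$ and $\theta:=\mu^Tb\bmod k$, then $x^*$ violates the cut by $\big(\theta-\mu^T(b-Ax^*)\big)/k$. This is at most $(k-1)/k$, and the cut is *maximally violated* when equality holds. Maximally violated cuts thus correspond exactly to the solutions of
$$\mu^TA\equiv0,\qquad \mu^Tb\equiv-1\pmod k\tag{1}$$
that vanish on the rows which are not tight at $x^*$.

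Time is measured in arithmetic operations and comparisons. An extended gcd of two integers not exceeding $k$ counts as one operation. For given $k$ it takes constant time, and in general it takes $O(\log k)$ divisions.

**Theorem 1.** *Given $k\ge2$ and $x^*$ with $Ax^*\le b$, one can find a maximally violated mod-$k$ cut, or conclude that there is none, in $O(mn\min\{m,n\})$ time.*

*Proof.* Delete the rows that are not tight. It remains to solve (1). We process the columns of $A$ in turn, and keep vectors $g_1,\dots,g_m$, reduced modulo $k$, which generate the group of all $\mu$ with $\mu^Ta\equiv0$ for the columns $a$ processed so far. Initially these are the unit vectors.

For a new column $a$, let $c_i:=g_i^Ta\bmod k$. For each $i\ge2$ with $c_i\ne0$, write $d:=\gcd(c_1,c_i)=\alpha c_1+\beta c_i$ and replace
$$(g_1,\,g_i)\quad\text{by}\quad\Big(\alpha g_1+\beta g_i,\ \ \tfrac{c_1}{d}\,g_i-\tfrac{c_i}{d}\,g_1\Big).$$
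This step has determinant 1, so it preserves the group, and it turns $(c_1,c_i)$ into $(d,0)$. After this sweep, $\sum_it_ig_i$ satisfies the new congruence if and only if $t_1c_1\equiv0$. Multiplying $g_1$ by $k/\gcd(k,c_1)$ therefore completes the update. Finally, perform the sweep with $b$ in place of $a$. Then (1) is solvable if and only if $tc_1\equiv-1$ for some $t$, and in that case $\mu:=tg_1\bmod k$ is a solution.

Each column costs $O(m^2)$ time, which proves the bound for $m\le n$. For $m>n$, store the rows $g_i^T(A,b)$ instead of the $g_i$, so that each column costs $O(mn)$, and record the $N=O(mn)$ steps. If $M_1,\dots,M_N$ are the matrices of these steps, then $\mu^T\equiv(t,0,\dots,0)M_N\cdots M_1$. Evaluated from the left, each factor takes constant time, since it involves at most two coordinates. □

## 3. Minimum cuts and maximum adjacency orderings

Consider a connected graph with $p\ge2$ nodes and positive edge weights $w$. We write $\delta(S)$ for the set of edges leaving a node set $S$, and $w(X:v)$ for the weight of the edges between $X$ and a node $v\notin X$. Starting from a given node $v_1$, order the nodes by the following rule.

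> Choose as $v_{i+1}$ a remaining node $v$ that maximizes $w(\{v_1,\dots,v_i\}:v)$. Among the maximizers, take one whose first neighbour in the sequence $v_1,\dots,v_i$ comes latest.

By connectivity the maximum is positive, so each maximizer has such a neighbour. Keeping these two keys for every remaining node, one computes the ordering in $O(p^2)$ time.

**Theorem 2.** *In such an ordering, let $S$ be a node set that avoids $v_1$ and contains exactly one of $v_{p-1},v_p$. If $w(\delta(S))\le w(\delta(v_p))$, then $S$ is one of the $p-1$ sets*
$$\{v_p\},\qquad\{v_i,\dots,v_{p-1}\}\quad(2\le i\le p-1).\tag{2}$$

*Proof.* Split the sequence into maximal runs $B_0,B_1,\dots,B_q$, lying alternately outside and inside $S$. Then $B_q=\{v_p\}$, and it suffices to show that $q\le2$. Let $u_j$ be the first node of $B_j$, let $U_j$ be the set of nodes preceding $u_j$, and put $a_j:=w(U_j:u_j)$, so that $a_0=0$. Since $u_j$ was available when $u_{j-1}$ was chosen,
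$$a_j=w(U_{j-1}:u_j)+w(B_{j-1}:u_j)\le a_{j-1}+w(B_{j-1}:u_j)\qquad(1\le j\le q).\tag{3}$$
The edges between $B_{j-1}$ and $u_j$, for $j=1,\dots,q$, form disjoint subsets of $\delta(S)$. Summing (3) thus gives
$$w(\delta(v_p))=a_q\le\sum_{j=1}^qw(B_{j-1}:u_j)\le w(\delta(S)).\tag{4}$$
By hypothesis, equality holds throughout (3) and (4).

Suppose $q\ge3$. Equality in (3) for $j=2$ gives $w(B_0:u_2)=a_1>0$, so $u_2$ has a neighbour in $B_0$. Equality in (4) shows that $u_3$ has no neighbour in $B_0$, because such an edge would lie in $\delta(S)$ without being counted in the sum. But equality in (3) for $j=3$ says that $u_3$ was tied with $u_2$ when $u_2$ was chosen. The rule would then have preferred $u_3$, a contradiction. □

Repeated contraction now reaches every minimum cut.

**Theorem 3.** *Given a connected graph on $V$ with positive weights, and a node $r$, one can list in $O(|V|^3)$ time $\binom{|V|}2$ distinct sets, among which is every $S\subseteq V\setminus\{r\}$ such that $\delta(S)$ is a minimum cut.*

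*Proof.* While the current graph has $p\ge2$ nodes, order it starting from the node that contains $r$, list the sets (2) as subsets of $V$, and merge $v_{p-1}$ with $v_p$, adding the weights of parallel edges. A round takes $O(|V|^2)$ time and lists $p-1$ sets. These sets separate the merged pair, so they cannot appear again.

Let $\delta(S)$ be a minimum cut with $r\notin S$. Since all nodes are eventually merged, there is a first round that merges a node inside $S$ with one outside. In that round $S$ is still a union of current nodes. Moreover, $w(\delta(S))\le w(\delta(v_p))$, because $\delta(v_p)$ is a cut of the original graph. By Theorem 2, $S$ is listed. □

## 4. Separation for the symmetric and asymmetric TSP

Let $(V,E)$ be a complete graph with $|V|\ge3$, and let $E(S)$ be the set of edges with both ends in $S$. For $F\subseteq E$, write $x(F):=\sum_{e\in F}x_e$. The mod-$k$ cuts for the *symmetric TSP* are those derived from the degree equations, the subtour elimination constraints (SEC's) and the nonnegativity constraints:
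$$x(\delta(v))=2\qquad(v\in V),\tag{5}$$
$$x(E(S))\le|S|-1\qquad(S\subsetneq V,\ |S|\ge2),\tag{6}$$
$$-x_e\le0\qquad(e\in E).\tag{7}$$

Let $x^*$ satisfy (5)–(7), and let $E^*:=\{e:x^*_e>0\}$. Call a nonempty set $S\subsetneq V$ *tight* if $x^*(E(S))=|S|-1$; this includes the singletons. By (5),
$$x^*(\delta(S))=2|S|-2x^*(E(S)).$$
Hence the support graph $(V,E^*)$, weighted by $x^*$, has minimum cut value 2, and the tight sets are exactly the sides of its minimum cuts. In particular, the support graph is connected and the complement of a tight set is tight.

Fix a root $r$ and put $R:=V\setminus\{r\}$, which is tight. If two tight sets $S,T\subseteq R$ meet, then $S\cap T$ is tight, since
$$x^*(E(S\cap T))\ge x^*(E(S))+x^*(E(T))-x^*(E(S\cup T))\ge|S\cap T|-1.$$
So for each $e\in E^*\cap E(R)$, the intersection $S_e$ of all tight subsets of $R$ containing both ends of $e$ is itself tight. Let $\mathcal S$ be the family of the distinct sets $S_e$. For $F\subseteq E$, let $\chi(F)\in\{0,1\}^{E^*}$ denote the incidence vector of $F\cap E^*$.

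**Theorem 4.** *Let $x^*$ satisfy (5)–(7). Then $|\mathcal S|\le|V|-2$, and for every tight set $S$ the vector $\chi(E(S))$ is an integer combination of the vectors $\chi(E(T))$, $T\in\mathcal S$, and $\chi(\delta(v))$, $v\in V$.*

*Proof.* The classes $C_T:=\{e:S_e=T\}$, $T\in\mathcal S$, partition $E^*\cap E(R)$. An edge $e$ of this set lies in a tight set $S\subseteq R$ if and only if $S_e\subseteq S$. Therefore
$$\chi(E(S))=\sum_{T\in\mathcal S:\ T\subseteq S}\chi(C_T)\qquad\text{for every tight }S\subseteq R.\tag{8}$$
Applying (8) to the members of $\mathcal S$ in order of size, we see that each $\chi(C_T)$ is an integer combination of the vectors $\chi(E(T'))$, $T'\in\mathcal S$. By (8) again, so is $\chi(E(S))$ for every tight $S\subseteq R$. A tight set $S$ containing $r$ is reduced to the tight sets $V\setminus S$ and $R$ by the identity
$$\chi(E(S))=\chi(E(V\setminus S))-\chi(E(R))+\sum_{v\in S\setminus\{r\}}\chi(\delta(v)).$$

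It also follows that $x^*(C_T)$ is an integer combination of the numbers $x^*(E(T'))=|T'|-1$. Each class therefore has positive integer weight. The total weight is $x^*(E(R))=|V|-2$, so there are at most $|V|-2$ classes. □

For an illustration, let $x^*$ be $1/2$ on the triangles $\{1,2,3\}$ and $\{4,5,6\}$ and $1$ on the edges $14,25,36$, and take $r=1$. Then $\mathcal S$ consists of $\{2,5\}$, $\{3,6\}$, $\{2,3,5,6\}$ and $R$. The corresponding classes are $\{25\}$, $\{36\}$, $\{23,56\}$ and $\{45,46\}$, each of weight 1.

We can now prove the main result.

**Theorem 5.** *Given $k\ge2$ and $x^*$ satisfying (5)–(7), one can find a maximally violated mod-$k$ cut for the symmetric TSP, or conclude that there is none, in $O(|V|^2|E^*|)$ time.*

*Proof.* Apply Theorem 3 to the support graph. Scan $E^*$ once for each listed set to test whether it is tight. Scan it once more for each tight set, recording for every edge the smallest tight listed set that contains it. This yields all the $S_e$, and hence $\mathcal S$, in $O(|V|^3+|V|^2|E^*|)$ time. The second term dominates, because $|E^*|\ge|V|-1$.

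Let $(A',b')$ consist of the degree equations and the SEC's of the sets in $\mathcal S$, with only the columns in $E^*$ retained. We claim that a maximally violated cut exists if and only if (1) is solvable for $(A',b')$.

On the columns $E^*$, every tight row of (5)–(7) is an integer combination of rows of $A'$. For the SEC's this is Theorem 4, and the tight rows of (7) vanish on $E^*$. The same combination gives the right-hand side, as one sees by evaluating at $x^*$. Substituting these combinations into the derivation of a maximally violated cut, and reducing modulo $k$, gives a solution of (1) for $(A',b')$.

Conversely, take such a solution and form the corresponding combination of the full rows. For each $e\notin E^*$, add the tight row $-x_e\le0$, with multiplier equal to the coefficient of $x_e$ modulo $k$. All coefficients are now divisible by $k$ and the right-hand side is unchanged, so we obtain a maximally violated cut. This proves the claim.

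The matrix $A'$ has at most $2|V|-2$ rows and $|E^*|$ columns. The algorithm of Theorem 1 thus solves (1) in $O(|V|^2|E^*|)$ time. Writing out the cut takes $O(|V|)$ time per edge of $E$, hence $O(|V|^3)$ in all. □

For the *asymmetric TSP*, let $E$ be the arc set of the complete digraph on $V$, and let $E(S)$ be the set of arcs with both ends in $S$. The formulation consists of (6), (7) and the out- and in-degree equations
$$x(\delta^+(v))=1,\qquad x(\delta^-(v))=1\qquad(v\in V).\tag{9}$$

**Theorem 6.** *Given $k\ge2$ and $x^*$ satisfying (6), (7) and (9), one can find a maximally violated mod-$k$ cut for the asymmetric TSP, or conclude that there is none, in $O(|V|^2|E^*|)$ time, where $E^*$ is the set of arcs in the support of $x^*$.*

*Proof.* Regard opposite arcs as parallel edges, so that $\delta(v)=\delta^+(v)\cup\delta^-(v)$ and (5) is the sum of the two equations (9). Theorems 3 and 4 and their proofs are unaffected by parallel edges. The proof of Theorem 5 now applies with (9) as the degree equations, and $A'$ has at most $3|V|-2$ rows. □

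## 5. Conclusions

Theorems 1, 5 and 6 recover Theorems 1, 5 and 8 of [5], with the same time bounds and for every $k\ge2$, prime or not. The TSP algorithm consists of $|V|-1$ greedy orderings, the choice of one smallest set per edge, and one elimination modulo $k$. The polyhedral results of [5], which identify facets among the mod-$k$ cuts, are independent of the separation proof and have not been considered here.

The family $\mathcal S$ does not depend on $k$, and Theorem 4 holds over the integers. A single computation of $\mathcal S$ therefore serves for all moduli. It also provides a small system on which to search for the totally tight Chvátal–Gomory cuts of Letchford [19].

## References

1. Applegate, D., Bixby, R., Chvátal, V., Cook, W. (1995): Finding cuts in the TSP (A preliminary report). DIMACS Technical Report 95-05
2. Arikati, S.R., Mehlhorn, K. (1999): A correctness certificate for the Stoer–Wagner min-cut algorithm. Inf. Process. Lett. **70**, 251–254
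3. Birkhoff, G. (1937): Rings of sets. Duke Math. J. **3**, 443–454
4. Caprara, A., Fischetti, M. (1996): $\{0,\frac12\}$-Chvátal–Gomory cuts. Math. Program. **74**, 221–235
5. Caprara, A., Fischetti, M., Letchford, A.N. (2000): On the separation of maximally violated mod-$k$ cuts. Math. Program. **87**, 37–56
6. Chekuri, C., Xu, C. (2018): Minimum cuts and sparsification in hypergraphs. SIAM J. Comput. **47**, 2118–2156
7. Cornuéjols, G., Fonlupt, J., Naddef, D. (1985): The traveling salesman problem on a graph and some related integer polyhedra. Math. Program. **33**, 1–27
8. Dinitz, E.A., Karzanov, A.V., Lomonosov, M.V. (1976): On the structure of a family of minimal weighted cuts in a graph. In: Studies in Discrete Optimization, Nauka, Moscow, pp. 290–306 (in Russian)
9. Fleischer, L. (1999): Building chain and cactus representations of all minimum cuts from Hao–Orlin in the same asymptotic run time. J. Algorithms **33**, 51–72
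10. Fleischer, L., Tardos, É. (1999): Separating maximally violated comb inequalities in planar graphs. Math. Oper. Res. **24**, 130–148
11. Gabow, H.N. (2016): The minset-poset approach to representations of graph connectivity. ACM Trans. Algorithms **12**(2)
12. Howell, J.A. (1986): Spans in the module $(Z_m)^s$. Linear Multilinear Algebra **19**, 67–77
13. Jain, K. (2001): A factor 2 approximation algorithm for the generalized Steiner network problem. Combinatorica **21**, 39–60
14. Karger, D.R., Panigrahi, D. (2009): A near-linear time algorithm for constructing a cactus representation of minimum cuts. In: Proc. 20th ACM-SIAM Symposium on Discrete Algorithms, pp. 246–255
15. Lau, L.C., Ravi, R., Singh, M. (2011): Iterative Methods in Combinatorial Optimization. Cambridge University Press
16. Nagamochi, H., Ibaraki, T. (1992): Computing edge-connectivity in multigraphs and capacitated graphs. SIAM J. Discrete Math. **5**, 54–66
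17. Nagamochi, H., Nakamura, S., Ishii, T. (2003): Constructing a cactus for minimum cuts of a graph in $O(mn+n^2\log n)$ time and $O(m)$ space. IEICE Trans. Inf. Syst. **E86-D**, 179–185
18. Picard, J.-C., Queyranne, M. (1980): On the structure of all minimum cuts in a network and applications. Math. Program. Study **13**, 8–16
19. Letchford, A.N. (2002): Totally tight Chvátal–Gomory cuts. Oper. Res. Lett. **30**, 71–73
20. Stoer, M., Wagner, F. (1997): A simple min-cut algorithm. J. ACM **44**, 585–591
21. Storjohann, A., Mulders, T. (1998): Fast algorithms for linear algebra modulo $N$. In: Algorithms – ESA '98, Lect. Notes Comput. Sci. **1461**, Springer, pp. 139–150
22. Sun, M.-X. (2027): Near-minimum cuts and minimum cuts in weighted graphs: Structure and deterministic linear-time algorithms. Preprint, arXiv:2612.41440
23. Wenger, K.M. (2002): A new approach to cactus construction applied to TSP support graphs. In: Integer Programming and Combinatorial Optimization 9, Lect. Notes Comput. Sci. **2337**, Springer, pp. 109–126
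24. Xu, C. (2026): All minimum cuts of symmetric submodular functions. Preprint, arXiv:2611.08253
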